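\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tOPT}{\widetilde{\mathrm{OPT}}}
\newcommand{\MSE}{\mathrm{MSE}_{\mathrm{strat}}}
\newcommand{\ridge}{\theta^{\mathrm{OR}}}
\newcommand{\Lp}{L_{\mathrm{pred}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Cost Heterogeneity in Strategic Feature Selection}
\author{Claude}
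\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inputs of a payment model can be manipulated, its designer can often respond only by dropping features and shrinking the remaining coefficients. \citet{kaur} bound the error of this response by a predictive loss, a manipulability gain, and a term that measures the heterogeneity of manipulation costs. We replace their heterogeneity term by one that is never larger and has optimal constants. We then determine how much of it feature selection removes. Let $\kappa$ be the condition number of the cost matrix. Relative to the best zero-intercept predictor, tuned ridge regression inflates the excess strategic error by exactly $(\kappa+1)^4/(16\kappa^2)$ in the worst case, even for diagonal costs. Our main finding is that, for diagonal costs and every feature covariance, feature selection lowers this factor to at most $(\kappa+\sqrt{2\kappa-1})/2$, and that a factor $\kappa/4$ is unavoidable. More generally, for $d$ features and costs within a factor $\chi\le\kappa$ of diagonal, the worst-case factor is $\Theta(\min\{\chi\kappa,\chi^2d^2\})$. An algorithm built on at most $d+1$ sign-constrained ridge regressions attains these guarantees.
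\end{abstract}

\section{Introduction}

Predictions that determine payments give the recipients a reason to distort the data. A health insurer that is paid according to the recorded diagnoses of its enrollees, for example, gains from recording more of them. Strategic classification \citep{hardt} studies how to design a predictor that anticipates such responses. A regulator who must keep an existing regression pipeline has fewer options: typically, which features to use and how strongly to regularize.

\citet{kaur} formalized this problem for linear predictors and quadratic manipulation costs. In their model, the best zero-intercept predictor shrinks each direction according to how cheaply it can be manipulated, while ridge regression has a single shrinkage parameter. Their main theorem bounds the resulting loss on a feature set $\sS$ by a heterogeneity term $C_H(\sS)\delta_H(\sS)^2$. This term vanishes for isotropic costs. Otherwise it grows like the sixth power of the manipulation intensity, although the true loss stays bounded. The theorem also yields near-optimality only if a suitable feature set happens to exist. This leads to our question:
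\begin{center}
\emph{How much can heterogeneous costs hurt, and how much of the harm can feature selection always undo?}
\end{center}

\subsection{Our contributions}

We answer this question up to universal constants, and exactly in several cases. Our upper bounds make no assumption on the signal or the feature covariance beyond those of the model.

\paragraph{Theoretical results.}
First, we construct instances on which every feature set and every ridge level perform poorly (Theorem~\ref{thm:lower}). Next, we strengthen Theorem~2 of \citet{kaur} on every instance, through three bounds on the heterogeneity gap whose constants are all optimal (Theorem~\ref{thm:fixed}). Our main result shows that passing to a subset of the features gives a guarantee of smaller order (Theorem~\ref{thm:select}). The table lists the resulting worst-case ratios between the excess strategic error of the policy levers and that of the best zero-intercept predictor. Here $\kappa$ is the condition number of the cost matrix, and
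\[
\rho(\kappa):=\frac{(\kappa+1)^2}{4\kappa}.
\]
\begin{center}
\begin{tabular}{lll}
\hline
Levers & Cost matrix & Worst-case ratio\\
\hline
Ridge alone & diagonal or general & exactly $\rho(\kappa)^2$\\
Selection and ridge & general & exactly $\rho(\kappa)^2$\\
Selection and ridge & diagonal & between $\rho(\kappa)$ and $(\kappa+\sqrt{2\kappa-1})/2$\\
Selection and ridge & $d\times d$, within a factor $\chi$ of diagonal & $\Theta(\min\{\chi\kappa,\chi^2d^2\})$\\
\hline
\end{tabular}
\end{center}

\paragraph{Policy implications.}
When each feature has its own manipulation cost, selection reduces the worst-case price of heterogeneity to the order of its square root. When manipulation is strongly coupled across features, selection may achieve nothing (Section~\ref{sec:policy}).

\paragraph{Algorithmic results.}
The guarantees require no search over all feature sets. We decompose the best zero-intercept predictor into at most $d+1$ ridge fits and a remainder, and compare these fits with one fit on all the features (Section~\ref{sec:algorithm}).

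\subsection{Related work}

\paragraph{Strategic learning.}
Linear rules with quadratic manipulation costs appear in \citet{shavit} and \citet{bjorkegren}. The closest work is \citet{kaur}, from which we take the model, the benchmarks, and the decomposition of the error into three terms. To our knowledge, theirs is the only earlier bound on the heterogeneity gap. They also propose a relaxation followed by local search, which comes with local optimality and an a posteriori certificate. Our algorithm has an approximation ratio that is known in advance.

\paragraph{Least squares with the wrong weights.}
The use of the Kantorovich inequality to bound the cost of projecting with the wrong inner product is classical \citep{cleveland,bloomfield}. Theorem~\ref{thm:fixed} combines this idea with choices of the ridge level suited to the quartic strategic objective. \citet{wu} study optimally weighted ridge penalties, and \citet{paul} select features that preserve the risk of ridge regression, both without strategic behavior.

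\paragraph{Decompositions into subset solutions.}
A weighted least squares solution is a convex combination of solutions of square subsystems \citep{bental}. \citet{derezinski} show that volume sampling such a subsystem loses a factor of at most one plus the dimension, and the dimension-dependent part of Theorem~\ref{thm:select} is in that spirit. Our decomposition follows the standard constructive proof of Carath\'eodory's theorem \citep{gls}, with the minimum-norm point of each face in place of a vertex. The inequalities among these points are what give a dimension-free bound.

\section{Model and Preliminaries}

We use the model of \citet{kaur}. The features $X\in\R^d$ and the outcome $Y$ are centered and square integrable, and $\Sigma=\E[XX^\top]\succ0$. Let $\theta^*=\Sigma^{-1}\E[XY]$ and $\sigma^2=\E(Y-\theta^{*\top}X)^2$. For $M\succeq0$, we write $\|z\|_M^2=z^\top Mz$.

\paragraph{Organization's response.}
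Facing the predictor $\theta^\top x+b$, an organization adds a vector $a$ to the features at cost $\frac12a^\top Ha$, where $H\succ0$. It maximizes the prediction minus the cost, and so chooses $a=H^{-1}\theta$.

\paragraph{Decision maker's objective.}
The error after this response is
\[
\MSE(\theta,b)=\sigma^2+\|\theta-\theta^*\|_\Sigma^2+(b+\theta^\top H^{-1}\theta)^2 .
\]
Its minimum is $\OPT=\sigma^2$. We write $\MSE(\theta)=\MSE(\theta,0)$ and $\tOPT=\min_\theta\MSE(\theta)$.

\subsection{Policy levers and the heterogeneity gap}

For $\sS\subseteq[d]$ and $\lambda\ge0$, the support-restricted ridge estimator is
\[
\ridge(\sS,\lambda)=\argmin_{\supp(\theta)\subseteq\sS}\ \E(Y-\theta^\top X)^2+\lambda\|\theta\|^2 .
\]
The empty support gives $\theta=0$. The fitted intercept is zero because the data are centered, so no choice of $(\sS,\lambda)$ beats $\tOPT$.

For nonempty $\sS$, let $\beta\in\R^{\sS}$ be the least squares coefficient on $\sS$, and let $K=(H^{-1})_{\sS\sS}$. For $\theta\in\R^{\sS}$, define
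\[
P(\theta)=\|\theta-\beta\|_{\Sigma_{\sS\sS}}^2,\qquad Q(\theta)=\theta^\top K\theta,\qquad F(\theta)=P(\theta)+Q(\theta)^2 .
\]
The function $F$ is strongly convex, and we call its minimizer $\eta$ the \emph{oracle}. The strategic burden, the explained variance, and the predictive loss are
\[
\Gamma(\sS)=F(\eta),\qquad V(\sS)=\|\beta\|_{\Sigma_{\sS\sS}}^2,\qquad \Lp(\sS)=\E(Y-\beta^\top X_\sS)^2-\sigma^2 .
\]
By the Pythagorean identity, $\tOPT=\OPT+\Gamma([d])$, and every $\theta$ supported in $\sS$ satisfies
\begin{equation}\label{eq:identity}
\MSE(\theta)-\tOPT=-\bigl(\Gamma([d])-\Gamma(\sS)\bigr)+\Lp(\sS)+\bigl(F(\theta)-\Gamma(\sS)\bigr).
\end{equation}
Likewise, for $\sT\subseteq\sS$, the estimator $\ridge(\sT,\lambda)$ minimizes $P(\theta)+\lambda\|\theta\|^2$ over vectors supported in $\sT$.

The \emph{heterogeneity gap} is $\Delta(\sS):=\inf_{\lambda\ge0}F(\ridge(\sS,\lambda))-\Gamma(\sS)$. In view of \eqref{eq:identity}, Theorem~2 of \citet{kaur} is the statement
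\begin{equation}\label{eq:old}
\Delta(\sS)\le C_H(\sS)\,\delta_H(\sS)^2,\qquad
\delta_H(\sS)=\min_{\gamma\ge0}\bigl\|\Sigma_{\sS\sS}^{-1/2}(K-\gamma I)\Sigma_{\sS\sS}^{-1/2}\bigr\|_\op ,
\end{equation}
where $C_H=4L_H\nu^2V^3$, $L_H=1+6\nu^2V$, and $\nu=\|\Sigma_{\sS\sS}^{-1/2}K\Sigma_{\sS\sS}^{-1/2}\|_\op$.

\subsection{Spread and coupling of the costs}

We describe the retained costs by their \emph{spread} and their \emph{coupling}:
\[
\kappa(\sS)=\frac{\lambda_{\max}(K)}{\lambda_{\min}(K)},\qquad
\chi(\sS)=\min\{\chi:\ K\preceq D\preceq\chi K\text{ for some diagonal }D\}.
\]
Neither depends on $\Sigma$ or on the scale of $H$. We have $1\le\chi(\sS)\le\kappa(\sS)$, and $\chi(\sS)=1$ exactly when $K$ is diagonal.

For $d\ge2$ and $1\le\chi\le\kappa$, the \emph{price of heterogeneity} is
\begin{equation}\label{eq:price}
\Pi(d,\kappa,\chi):=\sup\ \frac{\inf_{\sS,\lambda}\MSE(\ridge(\sS,\lambda))-\OPT}{\tOPT-\OPT}.
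\end{equation}
The supremum is over instances with $\theta^*\ne0$ and at most $d$ features, whose full feature set has spread at most $\kappa$ and coupling at most $\chi$.

\section{Theoretical Results}\label{sec:theory}

Section~\ref{sec:lower} shows what the two levers cannot achieve. Section~\ref{sec:fixed} gives sharp upper bounds for a fixed feature set, and Section~\ref{sec:select} improves them by dropping features. Complete proofs are in Appendix~\ref{app:theory}.

\subsection{Lower bounds on the excess strategic MSE}\label{sec:lower}

Theorem~1 of \citet{kaur} amounts to $\Pi\ge1$. In the worst case, the loss is much larger.

\begin{theorem}[Lower bounds on the price of heterogeneity]\label{thm:lower}
Let $d\ge2$ and $1\le\chi\le\kappa$.
\begin{enumerate}
\item[(a)] $\Pi(d,\kappa,\kappa)\ge\rho(\kappa)^2$. If all features must be retained in \eqref{eq:price}, the same lower bound holds for diagonal costs.
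\item[(b)] $\sup_d\Pi(d,\kappa,1)\ge\rho(\kappa)$.
\item[(c)] $\Pi(d,\kappa,\chi)\ge\frac1{1225}\min\{\chi\kappa,\chi^2d^2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For a suitable covariance, ridge regression on any support either has large error or nearly returns the minimum-norm solution of a prescribed linear system on that support. Part (a) uses a single equation. Parts (b) and (c) use a ladder network with heavily penalized rungs. Whichever edges are deleted, the minimum-norm flow leaves through the first rungs that remain, whereas the oracle spreads it over many more.
\end{proof}

\subsection{Upper bound on a fixed support}\label{sec:fixed}

\begin{theorem}[Sharp upper bound on the excess strategic MSE]\label{thm:fixed}
For every nonempty $\sS\subseteq[d]$,
\[
\inf_{\lambda\ge0}\MSE(\ridge(\sS,\lambda))-\tOPT
=-\underbrace{\bigl(\Gamma([d])-\Gamma(\sS)\bigr)}_{\text{manipulability gain}}
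+\underbrace{\Lp(\sS)}_{\text{predictive loss}}
+\underbrace{\Delta(\sS)}_{\text{heterogeneity gap}},
\]
where, with all quantities evaluated at $\sS$ and $\rho=\rho(\kappa(\sS))$,
\begin{equation}\label{eq:new}
\Delta\le\min\Bigl\{4V\delta_H^2\,\Gamma,\quad(\rho^2-1)\,\Gamma,\quad(1-\rho^{-2/3})(V-\Gamma)\Bigr\}.
\end{equation}
For each $\kappa>1$, none of the three terms can be multiplied by a constant less than one, even for two features with diagonal costs of spread $\kappa$.
\end{theorem}

Since $\Gamma\le F(\beta)\le\nu^2V^2$, the first term is at most $C_H\delta_H^2/L_H$. Hence \eqref{eq:new} implies \eqref{eq:old}, and it is strictly stronger whenever $C_H\delta_H^2>0$. The second term gives a ratio that is free of the covariance. The third governs strong manipulation. If $K$ is replaced by $\tau K$ and $\tau\to\infty$, it is $O(\tau^{-2/3})$, while a nonzero right side of \eqref{eq:old} grows like $\tau^6$.

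\begin{proof}[Proof sketch]
For the first two terms, we bound $Q^2$ from below by a tangent line. This turns the oracle's problem into a generalized ridge problem, which we compare with ordinary ridge. The slope and the ridge level are chosen together through a scalar equation. For the third term, we choose a ridge fit that cannot be improved by rescaling.
\end{proof}

\begin{example}[A four-feature instance]
In the instance behind Figure~1 of \citet{kaur}, the features have unit variance and the preferred support $\sS=\{2,3,4\}$ has $K=\diag(1.5,0.8,0.5)$. Comparison with the supports $\{2\}$ and $[4]$ gives $8.46\le V(\sS)\le11.16$. Testing on coordinate vectors gives $\nu\ge1.5$ and $\delta_H\ge0.5$. The bound \eqref{eq:old} therefore exceeds $10^5$, while the third term of \eqref{eq:new} is below $2$.
\end{example}

\subsection{Upper bound after feature selection}\label{sec:select}

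On a fixed support, the factor $\rho^2\sim\kappa^2/16$ cannot be improved. Our main result is that every support contains a subset on which the dependence on $\kappa$ is linear, provided the coupling is bounded.

\begin{theorem}[Upper bound after feature selection]\label{thm:select}
Let $\sS\subseteq[d]$ have size $s\ge1$, spread $\kappa$, and coupling $\chi$. Algorithm~\ref{alg} returns $\sT\subseteq\sS$ and $\lambda\ge0$ such that
\[
\MSE(\ridge(\sT,\lambda))-\tOPT\le-\bigl(\Gamma([d])-\Gamma(\sS)\bigr)+\Lp(\sS)+(r-1)\,\Gamma(\sS),
\]
where
\[
r=\min\bigl\{\rho(\kappa)^2,\ 9\chi\kappa,\ \chi^2(s+1)^2\bigr\}.
\]
If $K$ is diagonal, the term $9\chi\kappa$ can be replaced by $(\kappa+\sqrt{2\kappa-1})/2$, which is at most $\kappa$.
\end{theorem}

\begin{proof}[Proof sketch]
Up to a harmless remainder, the oracle is an average of ridge fits that share its sign pattern. The squared distance between two of these fits is at most the difference of their ridge objective values. Suppose that every fit is heavily exposed to manipulation. Fits with similar objective values are then exposed in similar directions, and their common signs prevent cancellation. The average can have small exposure only if the objective values are widely spread. But in that case the average has a large ridge objective itself. Balancing the two effects produces a square root.
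\end{proof}

Taking $\sS=[d]$ and combining the three theorems gives the table in the introduction.

\begin{corollary}[The price of heterogeneity]\label{cor}
For $d\ge2$ and $1\le\chi\le\kappa$,
\[
\tfrac1{1225}\min\{\chi\kappa,\chi^2d^2\}\le\Pi(d,\kappa,\chi)\le9\min\{\chi\kappa,\chi^2d^2\}.
\]
Moreover, $\Pi(d,\kappa,\kappa)=\rho(\kappa)^2$ and $\rho(\kappa)\le\sup_d\Pi(d,\kappa,1)\le(\kappa+\sqrt{2\kappa-1})/2$. If all features must be retained, the worst-case ratio is $\rho(\kappa)^2$ for every $\chi$.
\end{corollary}

\section{Policy Implications for Feature Selection under Heterogeneous Costs}\label{sec:policy}

\paragraph{Moderate heterogeneity is cheap at every manipulation intensity.}
If the retained costs have spread at most two, the heterogeneity gap is below $27\%$ of the strategic burden. This holds however correlated the features are and however cheap manipulation becomes.

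\paragraph{Selection can help even when no homogeneous feature set is adequate.}
Theorem~\ref{thm:select} does not require the retained set to have a small spread. It also does not assume that manipulable features have safe proxies. For diagonal costs, the improvement from order $\kappa^2$ to order $\kappa$ is unconditional.

\paragraph{Coupled manipulation limits the value of selection.}
Suppose that, after $K$ is scaled to have unit diagonal, the off-diagonal entries in each row have absolute sum at most $1/2$. Then $\chi\le3$ by Gershgorin's theorem, and the price remains linear in $\kappa$. Without a restriction on coupling, selection does not improve the worst case at all.

\section{Computing a Good Subset and Regularization Level}\label{sec:algorithm}

Fix $\sS$ of size $s$, and let $m=\lambda_{\min}(K)$. If $\beta=0$, every ridge fit equals the oracle and we return $(\sS,0)$. We assume $\beta\ne0$ from now on. For $x\in\R^\sS$, define the sign cone
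\[
\mathcal C(x)=\{\theta:\ \theta_ix_i\ge0\text{ for all }i,\text{ and }\theta_i=0\text{ whenever }x_i=0\}.
\]
Algorithm~\ref{alg} fits ridge regression inside the sign cone of the oracle. It then subtracts as much of this fit as the signs and a total weight of one allow, and repeats on what is left.

\begin{algorithm}[h]
\caption{Support selection by peeling the oracle}\label{alg}
\begin{algorithmic}[1]
\State Compute the oracle $\eta$. Set $t=\sqrt{\Gamma(\sS)}+Q(\eta)$ and $\lambda=tm$.
\State Set $x_1=\eta$, $w_1=1$, and $j=1$.
\While{$w_j>0$}
\State $\theta_j\gets\argmin_{\theta\in\mathcal C(x_j)}P(\theta)+\lambda\|\theta\|^2$.
\State $p_j\gets\min\bigl(\{w_j\}\cup\{x_{j,i}/\theta_{j,i}:\theta_{j,i}\ne0\}\bigr)$.
\State $x_{j+1}\gets x_j-p_j\theta_j$, \ $w_{j+1}\gets w_j-p_j$, \ $j\gets j+1$.
\EndWhile
\State Find a root $\lambda_0>0$ of $\rho(\kappa)\lambda_0=2m\,Q(\ridge(\sS,\lambda_0))$.
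\State \Return the pair with the least strategic MSE among $(\sS,\lambda_0)$ and all $(\supp\theta_j,\lambda)$.
\end{algorithmic}
\end{algorithm}

To describe the fits, we use the affine map
\begin{equation}\label{eq:Z}
Z(\theta)=\bigl(\Sigma_{\sS\sS}^{1/2}(\theta-\beta),\ \sqrt\lambda\,\theta\bigr),\qquad\text{so that}\qquad\|Z(\theta)\|^2=P(\theta)+\lambda\|\theta\|^2 .
\end{equation}

\begin{proposition}[Decomposition into ridge fits]\label{prop:peel}
The loop stops after $J\le s+1$ rounds, and $(p_1,\dots,p_J)$ is a probability vector. Let $z_j=Z(\theta_j)$ and $\bar\theta=\sum_jp_j\theta_j$. Then:
\begin{enumerate}
\item[(a)] $\theta_j=\ridge(\supp\theta_j,\lambda)$ and $\theta_j\in\mathcal C(\eta)$ for every $j$;
\item[(b)] $\langle z_j,z_l\rangle\ge\|z_j\|^2$ whenever $j\le l$;
\item[(c)] $|\bar\theta_i|\le|\eta_i|$ for every $i$, and $\|Z(\bar\theta)\|\le\|Z(\eta)\|$.
\end{enumerate}
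\end{proposition}

The proof is in Appendix~\ref{app:algorithm}. By (a), the sign constraints serve only to find the supports, and the deployed model is an ordinary ridge fit. The work consists of one convex minimization for $\eta$, at most $s+1$ convex quadratic programs, and one scalar equation. The algorithm does not need to know $\chi$.

\section{Discussion}

The worst-case cost of using feature selection and ridge regression in place of the best zero-intercept predictor is determined, up to constants, by the spread of the costs, their coupling, and the dimension.

Some questions remain. For diagonal costs, we place the leading coefficient of $\kappa$ between $1/4$ and $1/2$ but do not determine it. The instances in Theorem~\ref{thm:lower} have nearly collinear features, so it would be useful to know the sharp price when the conditioning of $\Sigma$ is also bounded. Finally, our results concern the population problem with known costs, and they leave open the effect of estimating $\Sigma$, $\theta^*$, and $H$.

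\appendix

\section{Theoretical Details and Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $P$, $Q$, $F$, and $\Gamma$ refer to the full feature set. The ratio in \eqref{eq:price} is thus $\inf_{\sT,\lambda}F(\ridge(\sT,\lambda))/\Gamma$. Every pair $(\Sigma,\theta^*)$ is realized by Gaussian data.

\begin{lemma}[Reduction to linear systems]\label{lem:reduce}
Fix $K\succ0$ and a system $A\theta=v$ with $v\ne0$ and a solution $\xi$. Call $\sT$ feasible if some solution is supported in $\sT$, and let $\xi^\sT$ be the one of minimum norm. Consider the instances
\[
\Sigma=\epsilon I+\epsilon^{-1}A^\top A,\qquad\theta^*=A^+v,\qquad H=K^{-1},
\]
where $A^+$ is the pseudoinverse. For feasible $\sT$,
\[
\liminf_{\epsilon\to0}\ \inf_{\lambda\ge0}\frac{F(\ridge(\sT,\lambda))}{\Gamma}\ge\Bigl(\frac{Q(\xi^\sT)}{Q(\xi)}\Bigr)^2 .
\]
For infeasible $\sT$, the left side is infinite.
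\end{lemma}

\begin{proof}
We have $F(\theta)=\epsilon\|\theta-\theta^*\|^2+\epsilon^{-1}\|A\theta-v\|^2+Q(\theta)^2$. Hence $\Gamma\le F(\xi)\to Q(\xi)^2$.

Write $\theta^*=A^\top\omega$, and let $A_\sT$ consist of the columns of $A$ in $\sT$. The normal equations for $\theta=\ridge(\sT,\lambda)$ read
\[
(\epsilon+\lambda)\theta_\sT=A_\sT^\top\bigl(\epsilon\omega-\epsilon^{-1}(A\theta-v)\bigr).
\]
So $\theta_\sT$ lies in the row space of $A_\sT$, that is, $\theta_\sT=A_\sT^+A\theta$. Take any sequence of pairs $(\epsilon,\lambda)$ with $\epsilon\to0$ along which $F(\theta)$ is bounded. Then $A\theta\to v$. It follows that $\sT$ is feasible and $\theta\to\xi^\sT$, so $\liminf F(\theta)\ge Q(\xi^\sT)^2$.
\end{proof}

Since there are finitely many supports, the lemma also applies to the minimum over $\sT$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $a,a'$ be an orthonormal basis of $\R^2$, and take the single equation $a^\top\theta=1$. Let $K$ have eigenvalue $1$ on $a+a'$ and eigenvalue $\kappa$ on $a-a'$. With $\omega=(\kappa-1)/(\kappa+1)$, the solutions $a+ua'$ satisfy
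\[
Q(a+ua')=Q(a)\,(1-2\omega u+u^2).
\]
The minimum-norm solution is $a$. The solution $\xi=a+\omega a'$ has $Q(a)/Q(\xi)=1/(1-\omega^2)=\rho(\kappa)$.

For $a=(1,1)/\sqrt2$ and $a'=(1,-1)/\sqrt2$, we get $K=\diag(1,\kappa)$. Lemma~\ref{lem:reduce} then proves the claim for the full support.

For $a=(1,2)/\sqrt5$ and $a'=(2,-1)/\sqrt5$, the two singleton supports correspond to $u=2$ and $u=-1/2$. Both have $Q\ge Q(a)$, because $0\le\omega<1$. Lemma~\ref{lem:reduce} gives $\Pi(d,\kappa,\kappa)\ge\rho(\kappa)^2$.
\end{proof}

For the other two parts, fix $n\ge2$ and $f\in(0,1)$, and let $h=f/\sqrt{1-f}$. The \emph{ladder system} has unknowns $x\in\R^n$ and $y\in\R^{n-1}$. Writing $I_j=\sum_{i>j}x_i$, its equations are
\[
I_0=1,\qquad y_j=hI_j\quad(1\le j<n).
\]

\begin{lemma}[Minimum-norm solutions of the ladder]\label{lem:ladder}
On every feasible support, the minimum-norm solution satisfies $\|x\|^2\ge f/(2-f)$ and $\|x\|^2+\|y\|^2\ge f$.
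\end{lemma}

\begin{proof}
For $1\le j\le n$, consider the tails $(y_j,x_{j+1},y_{j+1},\dots,x_n)$ that respect the support and satisfy $y_l=hI_l$ for $j\le l<n$. Let $c_j$ be the least squared norm of such a tail with $I_j=1$. If there is none, set $c_j=\infty$; in particular, $c_n=\infty$. By homogeneity, the least squared norm for a given value of $I_j$ is $c_jI_j^2$, with $\infty\cdot0=0$.

Put $f_j=c_j/(1+c_j)$, and $f_j=1$ if $c_j=\infty$. The minimum of $u^2+c_j(1-u)^2$ equals $f_j$ and is attained only at $u=f_j$. Hence $c_{j-1}\ge h^2+f_j$ for $j\ge2$. If $f_j\ge f$, then $c_{j-1}\ge h^2+f=f/(1-f)$, and so $f_{j-1}\ge f$. By downward induction, $f_j\ge f$ for all $j$. In particular, $\|x\|^2+\|y\|^2\ge f_1\ge f$.

The earlier equations involve $x_j$ and the tail after it only through $I_{j-1}$. So if $x_j$ is retained, minimality forces $x_j=f_jI_{j-1}$, and
\[
x_j^2=\frac{f_j}{2-f_j}\,(I_{j-1}^2-I_j^2)\ge\frac f{2-f}\,(I_{j-1}^2-I_j^2).
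\]
If $x_j$ is dropped, both sides vanish. Summing over $j$ and using $I_0=1$ and $I_n=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $Q(x,y)=\kappa\|x\|^2+\|y\|^2$. By Lemma~\ref{lem:ladder}, the minimum-norm solution on every feasible support has
\[
Q\ge f+(\kappa-1)f/2=f(\kappa+1)/2 .
\]
Let $g=f/\sqrt\kappa$, and let $\xi$ be the solution with $I_j=(1-g)^j$ for $j<n$. As $n\to\infty$,
\[
Q(\xi)\to\frac{\kappa g}{2-g}+\frac{h^2(1-g)^2}{g(2-g)}=f\sqrt\kappa\,(1+O(f)).
\]
Apply Lemma~\ref{lem:reduce}, and let $n\to\infty$ and then $f\to0$. The resulting lower bound is $((\kappa+1)/(2\sqrt\kappa))^2=\rho(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $M=\min\{\sqrt{\kappa/\chi},d\}$. We must show that $\Pi(d,\kappa,\chi)\ge\chi^2M^2/1225$. If $M<8$, part (a) gives
\[
\Pi(d,\kappa,\chi)\ge\Pi(d,\chi,\chi)\ge\rho(\chi)^2\ge\chi^2/16\ge\chi^2M^2/1024 .
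\]
Suppose $M\ge8$, and let $n=\lfloor M/2\rfloor$. Then $n\ge4$, $n\ge2M/5$, and $2n-1\le d$. Take the ladder with $f=1/2$, so that $h^2=1/2$. With $u=\mathbf 1/\sqrt n$, define
\[
K=\diag\bigl(\chi n^2(I_{n\times n}-uu^\top)+n^2uu^\top,\ I_{(n-1)\times(n-1)}\bigr),
\]
where the blocks act on $x$ and $y$. Its spread is $\chi n^2\le\kappa$. The diagonal matrix $D$ with entries $\chi n^2$ on $x$ and $1$ on $y$ satisfies $K\preceq D\preceq\chi K$.

Every solution has $(u^\top x)^2=1/n$. By Lemma~\ref{lem:ladder}, the minimum-norm solution on any feasible support therefore has $Q\ge\chi n^2(1/3-1/n)\ge\chi n^2/12$. The solution $\xi$ with $x=\mathbf 1/n$ has
\[
Q(\xi)=n+\frac12\sum_{j=1}^{n-1}(1-j/n)^2\le\frac{7n}6 .
\]
Lemma~\ref{lem:reduce} gives $\Pi(d,\kappa,\chi)\ge(\chi n/14)^2\ge(\chi M/35)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The equality is \eqref{eq:identity}. If $\beta=0$, all terms in \eqref{eq:new} vanish, so assume $\beta\ne0$. Abbreviate $\Sigma_{\sS\sS}$ to $\Sigma$, and let $m=\lambda_{\min}(K)$. The ridge path $\theta_\lambda=(\Sigma+\lambda I)^{-1}\Sigma\beta$ is continuous and nonzero, and $\|\theta_\lambda\|_\Sigma^2\le V$.

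For $t>0$, put $G_t=P+tQ$. Since $Q^2\ge tQ-t^2/4$,
\begin{equation}\label{eq:tangent}
\Gamma\ge\min G_t-t^2/4 .
\end{equation}
We also use the Kantorovich inequality \citep[Section 7.4]{horn}: if $W\succ0$ has condition number at most $\kappa$, then $\|z\|_W^2\|z\|_{W^{-1}}^2\le\rho(\kappa)\|z\|^4$ for all $z$.

\paragraph{First bound.}
Let $\gamma$ attain $\delta_H$, and let $\alpha=4V\delta_H^2$. By the intermediate value theorem, some $t>0$ satisfies $(1+\alpha)t=2Q(\theta)$ with $\theta=\theta_{t\gamma}$. The ridge normal equations give $\frac12\nabla G_t(\theta)=t(K-\gamma I)\theta$. Hence
\[
G_t(\theta)-\min G_t=t^2\|(K-\gamma I)\theta\|_{(\Sigma+tK)^{-1}}^2\le t^2\delta_H^2\|\theta\|_\Sigma^2\le\alpha t^2/4 .
\]
By \eqref{eq:tangent},
\[
\Gamma\ge P(\theta)+tQ(\theta)-\frac{(1+\alpha)t^2}4=P(\theta)+\frac{Q(\theta)^2}{1+\alpha}\ge\frac{F(\theta)}{1+\alpha}.
\]

\paragraph{Second bound.}
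By the intermediate value theorem, the equation $\rho\lambda_0=2mQ(\theta_{\lambda_0})$ has a positive root. Take any such root, and set $\theta=\theta_{\lambda_0}$ and $t=\lambda_0/m=2Q(\theta)/\rho$. Define $Z$ by \eqref{eq:Z} with $\lambda=\lambda_0$, and let $W=\diag(I,K/m)$. Then $G_t=\|Z\|_W^2$, and $W$ has condition number $\kappa$.

The point $z=Z(\theta)\ne0$ has minimum norm in the affine space $Z(\R^\sS)$. Every $z'$ in this space therefore satisfies
\[
\|z\|^4=\langle z,z'\rangle^2\le\|z\|_{W^{-1}}^2\|z'\|_W^2 .
\]
With the Kantorovich inequality, this gives $G_t(\theta)\le\rho\min G_t$. By \eqref{eq:tangent},
\begin{equation}\label{eq:kant}
\Gamma\ge\frac{P(\theta)+tQ(\theta)}\rho-\frac{t^2}4=\frac{P(\theta)}\rho+\frac{Q(\theta)^2}{\rho^2}\ge\frac{F(\theta_{\lambda_0})}{\rho^2}.
\end{equation}

\paragraph{Third bound.}
The function $\lambda\|\theta_\lambda\|^2-2Q(\theta_\lambda)^2$ is negative at $0$. It is positive for large $\lambda$, where its two terms have orders $\lambda^{-1}$ and $\lambda^{-4}$. Choose a root $\lambda$, and set $\theta=\theta_\lambda$ and $q=Q(\theta)$. Using $\Sigma\beta=(\Sigma+\lambda I)\theta$, we get
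\begin{align*}
V-F(\theta)&=\|\theta\|_\Sigma^2+2\lambda\|\theta\|^2-q^2=\|\theta\|_\Sigma^2+3q^2,\\
V-\Gamma&=2\eta^\top\Sigma\theta-\|\eta\|_\Sigma^2+2\lambda\eta^\top\theta-Q(\eta)^2 .
\end{align*}
Let $u=\sqrt{Q(\eta)/q}$. The Cauchy--Schwarz and Kantorovich inequalities give $\eta^\top\theta\le\|\eta\|_K\|\theta\|_{K^{-1}}\le\sqrt\rho\,u\|\theta\|^2$. Therefore
\[
V-\Gamma\le\|\theta\|_\Sigma^2+q^2(4\sqrt\rho\,u-u^4)\le\|\theta\|_\Sigma^2+3\rho^{2/3}q^2\le\rho^{2/3}\bigl(V-F(\theta)\bigr).
\]
Rearranging gives the third bound.

\paragraph{Sharpness.}
The second bound is sharp by the diagonal instance in the proof of Theorem~\ref{thm:lower}(a). For the other two, take $\Sigma=I$, $\beta=(1,1)/\sqrt2$, and $K=\tau K_0$ with $K_0=\diag(1,\kappa)$. Then $V=1$ and $\delta_H=\tau(\kappa-1)/2$, and tuned ridge minimizes $F$ over the line $\R\beta$. Let $\psi(\theta)=\|\theta\|_{K_0}^4$ and $\bar k=(1+\kappa)/2$.

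As $\tau\to0$, the minimum of $\|e\|^2+\tau^2\psi(\beta+e)$ over a subspace $U$ is attained at $e=O(\tau^2)$. By Taylor expansion, it equals
\[
\tau^2\bar k^2-\tfrac14\tau^4\|\mathrm{proj}_U\nabla\psi(\beta)\|^2+O(\tau^6).
\]
The component of $\nabla\psi(\beta)=4\bar kK_0\beta$ orthogonal to $\beta$ has norm $2\bar k(\kappa-1)$. Comparing $U=\R\beta$ with $U=\R^2$ gives $\Delta\sim\tau^4\bar k^2(\kappa-1)^2\sim4V\delta_H^2\Gamma$.

For $\tau\to\infty$, we use
\[
\tau^{2/3}\bigl(V-F(\tau^{-2/3}e)\bigr)=2\beta^\top e-\|e\|_{K_0}^4-\tau^{-2/3}\|e\|^2 .
\]
With $c=3\cdot2^{-4/3}$, the maximum over $\R^2$ tends to $c\|\beta\|_{K_0^{-1}}^{4/3}$, and the maximum over $\R\beta$ tends to $c\|\beta\|_{K_0}^{-4/3}$. Since $\|\beta\|_{K_0}^2\|\beta\|_{K_0^{-1}}^2=\rho$, we obtain $\Delta/(V-\Gamma)\to1-\rho^{-2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:select}}

The square root comes from the following inequality.

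\begin{lemma}[Choosing one point from an average]\label{lem:key}
Let $0\preceq E\preceq I$ and $B\ge1$. Let $\bar z=\sum_jp_jz_j$ be a finite convex combination of vectors such that, for all $j,l$,
\[
\langle z_j,z_l\rangle\ge\min\{\|z_j\|^2,\|z_l\|^2\},\qquad\langle z_j,Ez_l\rangle\ge0 .
\]
Then
\[
\min_j\bigl\{\|z_j\|^2+B\|z_j\|_E^2\bigr\}\le\|\bar z\|^2+\sqrt2\,B\,\|\bar z\|\,\|\bar z\|_E .
\]
\end{lemma}

\begin{proof}
Let $\phi_j=\|z_j\|^2$, $a_j=\|z_j\|_E^2\le\phi_j$, and $u_j^\pm=\phi_j\pm a_j\ge0$. Associate with $z_j$ the interval $U_j=[u_j^-,u_j^+)$. The first hypothesis gives
\[
\|z_j-z_l\|_E^2\le\|z_j-z_l\|^2\le|\phi_j-\phi_l| .
\]
Expanding the left side and using the second hypothesis, we obtain
\begin{equation}\label{eq:overlap}
2\langle z_j,Ez_l\rangle\ge\max\{a_j+a_l-|\phi_j-\phi_l|,\,0\}\ge|U_j\cap U_l| .
\end{equation}
For $u\ge0$, define $T_\pm(u)=\sum_jp_j\mathbf 1\{u<u_j^\pm\}$, and let
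\[
M_\pm=\int_0^\infty T_\pm^2=\sum_{j,l}p_jp_l\min\{u_j^\pm,u_l^\pm\}.
\]
Averaging \eqref{eq:overlap} with weights $p_jp_l$ gives $\int(T_+-T_-)^2\le2\|\bar z\|_E^2$. Averaging
\[
\min\{u_j^+,u_l^+\}+\min\{u_j^-,u_l^-\}\le2\min\{\phi_j,\phi_l\}\le2\langle z_j,z_l\rangle
\]
gives $M_++M_-\le2\|\bar z\|^2$, and hence $\int(T_++T_-)^2\le4\|\bar z\|^2$. By Cauchy--Schwarz,
\[
M_+-M_-=\int(T_+-T_-)(T_++T_-)\le2\sqrt2\,\|\bar z\|\,\|\bar z\|_E .
\]
Let $c=\min_j(\phi_j+Ba_j)$. For each $j$, we have $(B+1)u_j^+\ge2c+(B-1)u_j^-$. Since $B\ge1$, it follows that
\[
(B+1)\min\{u_j^+,u_l^+\}\ge2c+(B-1)\min\{u_j^-,u_l^-\}.
\]
Averaging once more gives $2c\le(M_++M_-)+B(M_+-M_-)$. The bounds on $M_++M_-$ and $M_+-M_-$ complete the proof.
\end{proof}

From here on, $\beta\ne0$ and $\Gamma=\Gamma(\sS)>0$. The numbers $t=\sqrt\Gamma+Q(\eta)$ and $\lambda=tm$ are those of Algorithm~\ref{alg}. Recall that $G_t=P+tQ$, and write $G=G_t(\eta)$.

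\begin{lemma}[From the quadratic to the strategic objective]\label{lem:transfer}
If $c\ge2$ and $G_t(\theta)\le cG$, then $F(\theta)\le c^2\Gamma$.
\end{lemma}

\begin{proof}
We have $G=\Gamma-Q(\eta)^2+tQ(\eta)=t\sqrt\Gamma$. Since $Q(\eta)\le\sqrt\Gamma$, the number $\mu=c\sqrt\Gamma/t$ is at least $1$. Moreover, $Q(\theta)\le cG/t=\mu t$. Thus $F(\theta)\le\mu\,G_t(\theta)\le\mu cG=c^2\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
By \eqref{eq:identity}, it suffices to find, for each claimed factor $r$, a candidate of the algorithm with $F\le r\Gamma$.

By \eqref{eq:kant}, the candidate $(\sS,\lambda_0)$ achieves the factor $\rho(\kappa)^2$. For $1\le\kappa\le5$,
\[
\rho(\kappa)\le\frac{1+\sqrt{2\kappa-1}}2 ,
\]
because the left side is convex, the right side is concave, and the inequality holds at both endpoints. The square of the right side is $(\kappa+\sqrt{2\kappa-1})/2\le\kappa$. So when $\kappa\le5$, this candidate also achieves the diagonal factor and the factor $9\chi\kappa$.

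The remaining claims use the fits of Proposition~\ref{prop:peel}. Let $g=\min_jG_t(\theta_j)$ and $\bar z=\sum_jp_jz_j=Z(\bar\theta)$. Choose a diagonal $D$ with $K\preceq D\preceq\chi K$, and put
\[
k=\kappa-1,\qquad K_1=K/m-I,\qquad D_1=D/m-I .
\]
Then $0\preceq K_1\preceq kI$, $K_1\preceq D_1$, and $G_t(\theta)=\|Z(\theta)\|^2+\lambda\|\theta\|_{K_1}^2$. Since $D_1$ is diagonal and nonnegative, Proposition~\ref{prop:peel}(c) gives
\begin{equation}\label{eq:budget}
\|\bar z\|^2\le G,\qquad\|\bar z\|^2+\lambda\|\bar\theta\|_{D_1}^2\le P(\eta)+t\|\eta\|_D^2\le\chi G .
\end{equation}
By Proposition~\ref{prop:peel}(a), $\theta_j^\top D'\theta_l\ge0$ for every nonnegative diagonal matrix $D'$. Together with Proposition~\ref{prop:peel}(b), this verifies the hypotheses of Lemma~\ref{lem:key} for $E=\diag(0,D')$, whenever $D'$ is diagonal and $0\preceq D'\preceq I$.

\emph{The factor $\chi^2(s+1)^2$, for every $\kappa$.}
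The numbers $\langle z_j,z_l\rangle+\lambda\theta_j^\top D_1\theta_l$ are nonnegative, and they are at least $g$ when $j=l$. By \eqref{eq:budget}, their average with weights $p_jp_l$ is at most $\chi G$. Hence
\[
\chi G\ge g\sum_jp_j^2\ge\frac g{s+1}.
\]
Apply Lemma~\ref{lem:transfer} with $c=\chi(s+1)\ge2$.

\emph{Diagonal costs with $\kappa\ge5$.}
Here $\chi=1$ and $D_1=K_1$. Apply Lemma~\ref{lem:key} with $E=\diag(0,K_1/k)$ and $B=k$. With $u=\|\bar z\|$ and $v=\sqrt k\,\|\bar z\|_E$, \eqref{eq:budget} gives $u^2+v^2\le G$. Therefore
\[
g\le u^2+\sqrt{2k}\,uv\le\frac{1+\sqrt{1+2k}}2\,(u^2+v^2)\le\frac{1+\sqrt{2\kappa-1}}2\,G ,
\]
where the middle step bounds a quadratic form by its largest eigenvalue. The coefficient of $G$ is at least $2$, so Lemma~\ref{lem:transfer} gives the factor $(\kappa+\sqrt{2\kappa-1})/2$.

\emph{General costs with $\kappa\ge5$.}
Let $D_2$ be the diagonal matrix with entries $\min\{(D_1)_{ii},k\}$. Split any $\theta$ as $\theta'+\theta''$, where $\theta'$ keeps the coordinates with $(D_1)_{ii}\le k$. Then
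\[
\|\theta\|_{K_1}^2\le2\|\theta'\|_{K_1}^2+2\|\theta''\|_{K_1}^2\le2\|\theta'\|_{D_1}^2+2k\|\theta''\|^2=2\|\theta\|_{D_2}^2 .
\]
Thus $G_t(\theta_j)\le\|z_j\|^2+B\|z_j\|_E^2$ for $E=\diag(0,D_2/k)$ and $B=2k$. By \eqref{eq:budget}, $\|\bar z\|^2\le G$ and $k\|\bar z\|_E^2\le\chi G$. Lemma~\ref{lem:key} and Cauchy--Schwarz give
\[
g\le\bigl(1+\sqrt{8\chi k}\bigr)G\le\sqrt{(1+8\chi)(1+k)}\,G\le3\sqrt{\chi\kappa}\,G .
\]
Lemma~\ref{lem:transfer} gives the factor $9\chi\kappa$.
\end{proof}

\section{Theoretical Details and Proofs for Section~\ref{sec:algorithm}}\label{app:algorithm}

\subsection{Proof of Proposition~\ref{prop:peel}}

Each $\theta_j$ exists and is unique, because it minimizes a strongly convex function over a closed convex cone. Its nonzero coordinates have the signs of the corresponding coordinates of $x_j$. Hence $p_j>0$ and $x_{j+1}\in\mathcal C(x_j)$, which implies $\mathcal C(x_{j+1})\subseteq\mathcal C(x_j)$.

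If $p_j<w_j$, the support of $x_{j+1}$ is strictly smaller than that of $x_j$. This can happen at most $s$ times. If $p_j=w_j$, the loop stops. So $J\le s+1$ and $\sum_jp_j=1$.

\paragraph{Part (a).}
The cones are nested, so $\theta_j\in\mathcal C(x_1)=\mathcal C(\eta)$. Small changes to the nonzero coordinates of $\theta_j$ keep it in $\mathcal C(x_j)$. The gradient of $P(\theta)+\lambda\|\theta\|^2$ at $\theta_j$ therefore vanishes on $\supp\theta_j$. These are the normal equations of $\ridge(\supp\theta_j,\lambda)$.

\paragraph{Part (b).}
The point $z_j$ has minimum norm in the convex set $Z(\mathcal C(x_j))$. Thus
\begin{equation}\label{eq:vi}
\langle z_j,Z(\theta)-z_j\rangle\ge0\qquad\text{for all }\theta\in\mathcal C(x_j).
\end{equation}
For $l\ge j$, take $\theta=\theta_l$.

\paragraph{Part (c).}
We have $\eta=\bar\theta+x_{J+1}$, and both summands lie in $\mathcal C(\eta)$. Hence $|\bar\theta_i|\le|\eta_i|$ for every $i$.

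Let $e=Z(\eta)-Z(\bar\theta)$. Since $Z$ is affine, $e=Z(\theta_j+x_{J+1})-z_j$ for every $j$. Also, $\theta_j+x_{J+1}\in\mathcal C(x_j)$, so \eqref{eq:vi} gives $\langle z_j,e\rangle\ge0$. Averaging over $j$ yields $\langle Z(\bar\theta),e\rangle\ge0$. Therefore $\|Z(\eta)\|^2=\|Z(\bar\theta)+e\|^2\ge\|Z(\bar\theta)\|^2$. \qed

\end{document}
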